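# Strong short-term plasticity tells stored memories from never-stored ones through an ignition threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-term associative plasticity lets a Hopfield network recall patterns beyond its critical capacity, by lowering the energy around the states it visits. We ask whether this trampoline mechanism can distinguish a stored pattern from one that was never stored. We answer rigorously in the limit of large plasticity strength $k$ and cue amplitude of order $k^{-1/2}$. Away from a sharp threshold, the network either returns to rest or ignites into a saturated state, whose overlap with the cued pattern we compute. The activity then persists forever. The overlap is controlled up to times of order $\sqrt k$, and for all times if $k$ exceeds an explicit multiple of $\sqrt N$, where $N$ is the number of neurons. When the gain is high enough to destabilize the quiescent state, never-stored cues ignite too, and the network recalls false memories. At lower gain, the nonplastic network forgets everything. Yet at every load and every plasticity timescale, the plastic network has a window of cue amplitudes in which only stored cues ignite. At small gain it can also reduce the errors in those cues. Finally, for binary cues and parameters tuned to $N$, the network recognizes stored cues among any $o(N^2)$ patterns. With order $N^2$ patterns, it attains the best asymptotic trade-off between hits and false alarms open to any observer of the cue and the Hebbian matrix.

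## I. Introduction

A memory that receives a cue has two tasks. It should complete the cue if it has stored something similar, and it should report failure if it has not. The theory of Hopfield networks has mostly addressed the first task. With Hebbian couplings, $N$ neurons hold about $0.138N$ random patterns as attractors [1,2]. Above this load, a cued pattern is still approached for a while before it is lost [3].

Building on models in which neurons and synapses evolve together [4,5], Del Gaudio, Ghimenti and Ganguli [6] found that short-term associative plasticity can make this transient permanent. The energy landscape sags under the current state, like a trampoline, and traps the network near the memory. Hara and Kabashima [7] mapped the resulting basins of attraction and observed that excessive plasticity imprints the errors of the cue. Both studies solve a dynamical mean-field theory numerically, and both cue the network with stored patterns.

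The plasticity rule, however, makes no reference to the stored patterns, and a trampoline sags under any ball. Can the network tell a forgotten memory from a pattern that it never stored? If it cannot, its final state gives no assurance that anything has been remembered.

The Hebbian matrix does contain the necessary information. The energy of a cue separates stored from novel patterns for up to order $N^2$ memories [8,9], and related familiarity signals appear in networks under an external field [10]. But the energy has to be read by a separate device, and Cortes et al. [11] showed that it stops discriminating within a few neuronal time constants. The familiarity signal is therefore another transient that plasticity might trap.

In this work we show that it can be trapped, and in an unexpected part of the phase diagram. We solve the model of Ref. [6] in the limit of strong plasticity and weak cues. At gains where the quiescent state is unstable, stored and novel cues both end in persistent activity. In the paramagnetic phase, where the nonplastic network retrieves nothing, there is instead a range of cue amplitudes that ignites stored cues only. This range exists at every load. Clark and Abbott [5] found that plasticity makes rest and activity coexist in a network with random couplings. With Hebbian couplings, we prove that the choice between the two depends on whether the cue was stored. For binary cues and suitably tuned parameters, this choice is asymptotically optimal among all tests based on the Hebbian matrix. The $N^2$ scaling of the energy test is known [8]. To our knowledge, its realization by this autonomous dynamics and its exact optimality are new.

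Section II sets up the model, and Sec. III gives the solution at strong plasticity. Section IV compares stored and novel cues and determines the capacity. Section V discusses what remains open. All proofs are in the Appendices.

## II. Model and dynamics

We use the network of Ref. [6],

$$
\dot x=-x+(J+A)\phi,\qquad p\dot A=-A+\frac kN\phi\phi^{\mathsf T},\qquad J=\frac1N\sum_{\mu=1}^P\xi^\mu\xi^{\mu\mathsf T}. \tag{1}
$$

Here $\phi_i=\tanh\gamma x_i$, the gain is $\gamma$, and $k$ and $p$ are the strength and timescale of plasticity. The patterns have independent uniform entries $\pm1$. Except in Sec. IV C, $P/N\to\alpha\in(0,\infty)$.

We write $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$, $\|v\|^2=\langle v,v\rangle$ and $v\otimes w=vw^{\mathsf T}/N$. For matrices, $\|\cdot\|$ is the operator norm.

The network starts from

$$
A(0)=0,\qquad x(0)=g\,y,\qquad y=a\xi+\sqrt{1-a^2}\,z, \tag{2}
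$$

where $z$ is an independent standard Gaussian vector and $0<a<1$. The cue is *stored* if $\xi=\xi^1$, and *novel* if $\xi$ is a fresh random pattern. We follow the overlap $m(t)=\langle\xi,\phi\rangle$ and the activity $q(t)=\|\phi\|^2$. The signs of the cue itself have limiting overlap $\mathcal M(a)$, where

$$
\mathcal M(c)=\operatorname{erf}\!\left(c/\sqrt{2(1-c^2)}\right).
$$

The spectrum of $J$ converges to the Marchenko–Pastur law $\nu_0$, which has mean $\alpha$ and upper edge $\lambda_+=(1+\sqrt\alpha)^2$. The quiescent state is stable below the gain $\gamma_g=1/\lambda_+$, the paramagnetic boundary of Ref. [6]. For $k=0$ and $\gamma\|J\|<1$ the dynamics is a contraction, so every cue is forgotten.

Set $\kappa=\gamma k$, $v=\sqrt\kappa\,\gamma x$, $B=\gamma J$, $D=\gamma A$ and $\psi(s)=\sqrt\kappa\tanh(s/\sqrt\kappa)$. Then Eq. (1) becomes

$$
\dot v=-v+(B+D)\psi(v),\qquad p\dot D=-D+\psi(v)\otimes\psi(v), \tag{3}
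$$

with $v(0)=\sqrt\theta\,y$ and

$$
\theta=k\gamma^3g^2 .
$$

We take $k\to\infty$ at fixed $\theta$. In this limit, plasticity and the long-term couplings compete on equal terms during the transient.

## III. Exact solution at strong plasticity

For $\kappa=\infty$ the function $\psi$ is the identity, and we call Eq. (3) the *cubic system*. Its solution is a filtered copy of the cue, $v(t)=f_t(J)y$. The filter obeys

$$
\partial_tf_t(\lambda)=(\gamma\lambda-1)f_t(\lambda)+\frac1p\int_0^te^{-(t-s)/p}\,\langle f_t,f_s\rangle_\nu\,f_s(\lambda)\,ds,\qquad f_0=\sqrt\theta, \tag{4}
$$

where $\langle f,f'\rangle_\nu=\int ff'\,d\nu$ and $\nu$ is the spectral measure of $J$ in the direction $y$.

Storage enters only through $\nu$. For $0\le a\le1$, define

$$
\nu_a(d\lambda)=\left(1-a^2+a^2\lambda/\alpha\right)\nu_0(d\lambda). \tag{5}
$$

This measure has mean $\alpha+a^2$, and $\nu_1$ is the semicircle law with center $1+\alpha$ and radius $2\sqrt\alpha$. Let $\nu$ and $\nu'$ be the limiting spectral measures of $y$ and $\xi$. Appendix B shows that

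$$
(\nu,\nu')=(\nu_a,\nu_1)\ \text{ for a stored cue},\qquad(\nu,\nu')=(\nu_0,\nu_0)\ \text{ for a novel cue}.
$$

**Result 1.** *Fix $\alpha,\gamma,p,\theta>0$ and $a\in(0,1)$, and either type of cue.*

*(a) If $\gamma<\gamma_g$, there is a threshold $\theta_c(\nu)\in(0,\infty)$. The solution of Eq. (4) tends to zero for $\theta<\theta_c(\nu)$, and diverges at a finite time $T$ for $\theta>\theta_c(\nu)$. If $\gamma>\gamma_g$, it diverges at a finite time for every $\theta$. At a divergence, $f_t/\|f_t\|_\nu$ converges on the support of $\nu$ to a positive, strictly increasing function $f_*$.*

*Now let $N\to\infty$ and $k\to\infty$, at arbitrary relative rates.*

*(b) If $\gamma<\gamma_g$ and $\theta<\theta_c(\nu)$, then with probability tending to one the network returns to rest: $(x,A)\to0$ as $t\to\infty$.*

*(c) If the filter diverges at time $T$, the network ignites. In probability,*

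$$
\inf_{t\ge T+1}q(t)\to1,\qquad\sup_{T+1\le t\le\sqrt{\gamma k}}|m(t)-m_*|\to0,\qquad m_*=\mathcal M\!\left(a\int f_*\,d\nu'\right). \tag{6}
$$

*If $k\ge3\lambda_+\sqrt N$, the supremum may be taken over all $t\ge T+1$.*

The divergence describes a runaway. Activity deepens the trampoline, the deeper trampoline amplifies the activity, and the neurons saturate before $J$ can rotate the state any further. The network is left at $\operatorname{sign}(f_*(J)y)$.

Since the rates are arbitrary, the value of $k$ needed for a given accuracy in Eq. (6) does not grow with $N$. The extra condition for infinite times is met when the plastic part of a synapse, $k/N$, is comparable to its long-term part, which is of order $N^{-1/2}$.

## IV. Selective retrieval

### A. False memories and the selective window

**Result 2.** *In the limit of Result 1, the following hold for every $\alpha>0$, $p>0$ and $a\in(0,1)$.*

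*(a) If $\gamma>\gamma_g$, a novel cue ignites for every $\theta>0$, and its overlap $m_*$ is strictly positive.*

*(b) If $\gamma<\gamma_g$, then $\theta_c(\nu_a)<\theta_c(\nu_0)$. Between these thresholds, a stored cue ignites and a novel cue returns to rest.*

*(c) For every sufficiently small $\gamma$, this window contains a value of $\theta$ at which the stored cue is improved: $m_*>\mathcal M(a)$.*

The outcomes are summarized below.

| Gain | Cue strength | Stored cue | Novel cue |
|---|---|---|---|
| $\gamma<\gamma_g$ | $\theta<\theta_c(\nu_a)$ | rest | rest |
| $\gamma<\gamma_g$ | $\theta_c(\nu_a)<\theta<\theta_c(\nu_0)$ | ignites | rest |
| $\gamma<\gamma_g$ | $\theta>\theta_c(\nu_0)$ | ignites | ignites |
| $\gamma>\gamma_g$ | any $\theta>0$ | ignites | ignites |

Plasticity does not move the boundary $\gamma_g$ [6], but the boundary acquires a new meaning. It separates a network that can reject a cue from one that cannot. Below it, a stored cue has more weight on large eigenvalues of $J$. It therefore fades more slowly and has longer to deepen the trampoline. This advantage exists at every load, so selective retrieval has no critical value of $\alpha$.

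### B. Fast and slow plasticity

The threshold has a closed form at both ends of the range of timescales.

**Result 3.** *For $\gamma<\gamma_g$ and $\nu\in\{\nu_0,\nu_a\}$,*

$$
\lim_{p\to0}\theta_c(\nu)=\left[\int\frac{d\nu}{1-\gamma\lambda}\right]^{-1},\qquad
\lim_{p\to\infty}\frac{\theta_c(\nu)}p=\left[\int\frac{d\nu}{(1-\gamma\lambda)^2}\right]^{-1}. \tag{7}
$$

*If $\theta$ exceeds the first limit, then as $p\to0$ the filter $f_*$ becomes proportional to $e^{\gamma T_0\lambda}$, where*

$$
\theta\int\frac{1-e^{-2(1-\gamma\lambda)T_0}}{1-\gamma\lambda}\,d\nu=1. \tag{8}
$$

The window can be wide. Letting $\gamma\uparrow\gamma_g$ in Eq. (7), the ratio $\theta_c(\nu_0)/\theta_c(\nu_a)$ tends to

$$
1+\frac{a^2}{\sqrt\alpha}\quad\text{(fast plasticity)},\qquad 1+\frac{a^2(1+2\sqrt\alpha)}{\alpha}\quad\text{(slow plasticity)}.
$$

Take $\alpha=0.2$, above the classical capacity, and $a^2=1/2$. The two ratios are about $2.1$ and $5.7$. For fast plasticity at $\gamma=0.4$, the window is $0.59<\theta<0.85$, and it contains the value of $\theta$ for which $T_0=2.5$. At that value, Eq. (6) gives $m_*\approx0.875$ for a stored cue, up from $\mathcal M(a)\approx0.683$. A novel cue of the same amplitude disappears.

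### C. Capacity and the ideal observer

We now let $P$ grow faster than $N$ and use binary cues. Each $y_i$ independently equals $\xi_i$ with probability $(1+a)/2$ and $-\xi_i$ otherwise, with $0<a\le1$.

The network *holds* the cue if $\operatorname{sign}x(t)=y$ and $q(t)\ge1/2$ for all large $t$. It *rejects* the cue if $(x,A)\to0$. Holding a stored cue is a *hit*, and holding a novel cue is a *false alarm*. Let $\Phi$ be the standard normal distribution function.

**Result 4.** *Fix $p>0$ and $a\in(0,1]$, and let $N\to\infty$.*

*(a) If $P=o(N^2)$, there are deterministic parameters $\gamma_N,g_N,k_N$ for which, with probability tending to one, a stored cue is held and a novel cue is rejected.*

*(b) Suppose that $\binom N2/P\to d^2$, with $0<d<\infty$. For every $\tau\in\mathbb R$, there are deterministic parameters for which the cue is held or rejected with probability tending to one, and*

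$$
\Pr(\text{false alarm})\to\Phi(-\tau),\qquad\Pr(\text{hit})\to\Phi(a^2d-\tau). \tag{9}
$$

*(c) In the regime of (b), no test based on $y$ and $J$ does better. If the upper limit of its false-alarm probability is at most $\Phi(-\tau)$, then that of its hit probability is at most $\Phi(a^2d-\tau)$.*

At small gain, ignition is decided by the Hopfield energy $\langle y,Jy\rangle$. Part (c) says that this number is an asymptotically optimal test statistic, even against an observer who exploits the integer structure of $NJ$. Comparable bounds are known for detecting one individual in pooled averages of independent coordinates [12]. The entries of $J$ are dependent, and we deal with this by computing their joint entropy.

In this regime the network recognizes the cue and maintains it, but does not correct it.

## V. Outlook

In the limit solved here, the trampoline is selective only when rest competes with persistent activity. The paramagnetic phase supplies this competition, and turns a brief familiarity signal into a lasting decision.

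Three restrictions remain. First, our results concern large $k$ and weak cues, and do not cover the moderate strengths simulated in Ref. [6]. Second, for $k\ll\sqrt N$ we prove that the activity persists forever, but we control the overlap only up to time $\sqrt{\gamma k}$. Third, Result 4 needs a finely tuned amplitude, a gain that vanishes with $N$, and a strength $k_N$ for which we give no explicit bound. It would be interesting to know whether a slow homeostatic change of gain can keep a network inside the selective window as it stores more patterns.

## Appendix A: The cubic system

Throughout, $c$ and $C$ denote positive constants. Equation (4) is the cubic system in $L^2(\nu)$, with $B$ acting as multiplication by $\gamma\lambda$. In this Appendix, $\nu$ may be any compactly supported probability measure on $[0,\infty)$.

### 1. Rest, runaway and alignment

**Lemma 1.** *Let $\|B\|\le1-2b$ with $b>0$, and let $\kappa\le\infty$. A solution of Eq. (3) that enters the box $\{\|v\|^2<b,\ \|D\|<b\}$ stays there and tends to zero.*

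*Proof.* Since $|\psi(s)|\le|s|$, in the box we have $\partial_t\|v\|\le-b\|v\|$ and $p\,\partial_t\|D\|\le-\|D\|+\|v\|^2$. ∎

**Lemma 2.** *Let $\kappa\le\infty$ and $c_0>0$, and suppose that $w>0$ satisfies*

$$
\dot w_t\ge-w_t+\frac{c_0}p\,\psi(w_t)\int_0^te^{-(t-s)/p}\psi(w_s)^2\,ds. \tag{A1}
$$

*There is $C=C(c_0)$ with the following property. If $w_{t_0}\ge L$ and $C\sqrt{1+p}\le L\le\sqrt\kappa$, then $w$ reaches $\sqrt\kappa$ by a time $t'\le t_0+C\sqrt{1+p}/L$. For $\kappa=\infty$ this is a divergence. For finite $\kappa$,*

$$
w_t\ge c(c_0,p)\,\kappa^{3/2}\min(t-t',1)^2\qquad(t\ge t').
$$

*These conclusions hold for as long as Eq. (A1) does.*

*Proof.* If $w_{t_0}\ge L$, then $w\ge L/2$ for half a unit of time. Also $1-e^{-\tau/p}\ge\tau/(1+p)$ for $\tau\le1$. Integrating Eq. (A1) gives

$$
w_{t_0+\tau}\ge\frac{c(c_0)}{1+p}\min(L,\sqrt\kappa)^3\,\tau^2,\qquad0\le\tau\le\tfrac12. \tag{A2}
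$$

So the level $L$ doubles within a time $O(\sqrt{1+p}/L)$, and the successive doubling times form a geometric series. After $t'$, apply Eq. (A2) with $L=\sqrt\kappa/2$. Induction over intervals of length $1/2$ shows that $w$ stays above this level, and Eq. (A2) then gives the last bound. ∎

**Lemma 3.** *Consider the cubic system in any Hilbert space, with $B$ bounded and self-adjoint and $D(0)=0$. Write $v=Re$ with $R>0$ and $\|e\|=1$. Then*

$$
\|\sqrt p\,D-R\,e\otimes e\|\le C\sqrt{1+R}, \tag{A3}
$$

*where $C$ depends only on $p$ and on bounds for $\|B\|$ and $R(0)$. Either the solution is global and bounded, or $R$ diverges at a finite time $T$. In the second case, $e$ converges as $t\uparrow T$.*

*Proof.* Let $Q=v\otimes v-pD^2$ and $\tilde B=B-1+1/p$. Differentiation gives

$$
\dot Q+\frac2pQ=\tilde B\,(v\otimes v)+(v\otimes v)\,\tilde B .
$$

Hence $Q(t)=e^{-2t/p}Q(0)+\tilde BZ+Z\tilde B$, where

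$$
0\preceq Z=\int_0^te^{-2(t-s)/p}\,v_s\otimes v_s\,ds\preceq pD .
$$

It follows that $\|Q\|\le C(1+\|D\|)$. Together with $p\|D\|^2\le R^2+\|Q\|$, this gives $\|D\|+\|Q\|\le C(1+R)$. Equation (A3) now follows from the inequality $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$ for positive operators [13].

Consequently,

$$
\dot R=R^2/\sqrt p+O\!\left(R\sqrt{1+R}\right),\qquad\|\dot e\|=\|(1-e\otimes e)(B+D)e\|\le C\sqrt{1+R}.
$$

Once $R$ exceeds a fixed constant, it diverges at a finite time, with $R\asymp(T-t)^{-1}$. Then $\|\dot e\|$ is integrable up to $T$. ∎

### 2. Order properties

Let $D_t(\lambda,\lambda')=p^{-1}\int_0^te^{-(t-s)/p}f_s(\lambda)f_s(\lambda')\,ds$ be the kernel of $D$. The pair $(f,D)$ is nonnegative and solves a cooperative system: increasing one component cannot decrease the derivative of another. Pointwise order between solutions is therefore preserved, and $f$ increases with $\theta$.

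Given the solution $f$, the pair $X_\lambda=(f(\lambda),D(\lambda,\cdot))$ solves a linear cooperative system. This system depends on $\lambda$ only through the term $\gamma\lambda f(\lambda)$. For $\lambda<\lambda'$, comparison gives

$$
X_\lambda\le X_{\lambda'}\le e^{\gamma(\lambda'-\lambda)t}X_\lambda. \tag{A4}
$$

It also shows that an inequality $X_{\lambda'}\ge rX_\lambda$ persists once it holds. At any fixed positive time, it holds for some $r>1$, because $f_s(\lambda')>f_s(\lambda)$ for all $s>0$.

By Eq. (A4), all $L^r(\nu)$ norms of $f_t$ are comparable on bounded time intervals. At a divergence, the functions $f_t/\|f_t\|_\nu$ are uniformly Lipschitz, so the convergence in Lemma 3 is uniform on the support of $\nu$. The limit satisfies

$$
0<f_*(\lambda)<f_*(\lambda')\le e^{\gamma T(\lambda'-\lambda)}f_*(\lambda)\qquad(\lambda<\lambda'). \tag{A5}
$$

Let $\bar f=\int f\,d\nu$ and $\bar\lambda=\int\lambda\,d\nu$. Increasing functions of $\lambda$ have nonnegative covariance, so

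$$
\partial_t\bar f_t\ge(\gamma\bar\lambda-1)\bar f_t+\frac{\bar f_t}p\int_0^te^{-(t-s)/p}\bar f_s^2\,ds. \tag{A6}
$$

Thus Lemma 2 applies to $\bar f$. Divergence occurs exactly when $\bar f$ exceeds $C\sqrt{1+p}$ at some time. In particular, it occurs for large $\theta$, and it is an open condition on $\theta$.

### 3. Proof of Result 1(a)

The argument parallels the threshold dichotomy for superlinear heat equations [14]. Suppose that $\gamma\max\operatorname{supp}\nu<1$, and let $\theta_c$ be the infimum of the values of $\theta$ that lead to divergence. It is finite by Eq. (A6) and positive by Lemma 1. Every larger value leads to divergence, by monotonicity.

In integral form, Eq. (4) reads $f=\sqrt\theta\,e^{(\gamma\lambda-1)t}+\mathcal N(f,f,f)$, where $\mathcal N$ is trilinear with a positive kernel. Monotone Picard iteration gives

$$
f=\sum_{j\ge0}\theta^{j+1/2}f^{(j)},
$$

with $f^{(j)}\ge0$ independent of $\theta$. Since $\gamma\lambda-1$ is negative and bounded away from zero, induction shows that each $f^{(j)}_t$ tends to zero as $t\to\infty$.

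Take $\theta<\theta'<\theta_c$. The solution at $\theta'$ is bounded, by Lemma 3. The terms with $j\ge j_0$ therefore contribute at most $C(\theta/\theta')^{j_0}$ to $\|f_t\|_\nu$ at $\theta$, uniformly in time. Hence $f_t\to0$.

If $\gamma>\gamma_g$, the bound $f_t\ge\sqrt\theta\,e^{(\gamma\lambda-1)t}$ shows that the solution is unbounded. By Lemma 3, it diverges in finite time. ∎

## Appendix B: Statistics of a filtered cue

Let $J_0=J-\xi\otimes\xi$ for a stored cue, and $J_0=J$ for a novel one. In both cases, $J_0$, $\xi$ and $z$ are independent.

We use two consequences of Theorems 2.4 and 2.10 of Ref. [15], both in probability. The norms of $J$ and $J_0$ converge to $\lambda_+$. For each fixed nonreal $\zeta$, the entries of $(J_0-\zeta)^{-1}$ converge to $\delta_{ij}\int d\nu_0/(\lambda-\zeta)$, uniformly in $i,j$. Linear combinations of the functions $(\lambda-\zeta)^{-1}$ are dense in the continuous functions on a compact interval. So for continuous $\varphi$,

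$$
\max_{i,j}\left|\varphi(J_0)_{ij}-\delta_{ij}\int\varphi\,d\nu_0\right|\to0. \tag{B1}
$$

**Lemma 4.** *Let $f$ be continuous and $v=f(J)y$. In probability, $\|v\|^2\to\int f^2d\nu$. The empirical law of the numbers $\xi_iv_i$ converges to the Gaussian law with mean $a\int f\,d\nu'$ and second moment $\int f^2d\nu$.*

*Proof.* By uniform approximation, we may take $f$ to be a polynomial. Conditional variances of order $1/N$ show that $\langle\xi,\varphi(J_0)\xi\rangle\to\int\varphi\,d\nu_0$ and $\langle\xi,\varphi(J_0)z\rangle\to0$. Induction on the degree then gives deterministic polynomials $\varphi_1,\varphi_2$ such that

$$
\|v-\varphi_1(J_0)\xi-\varphi_2(J_0)z\|\to0 .
$$

Condition on $J_0,\xi_1,\xi_2$, and consider the first two coordinates of this approximation. They are sums of independent terms. By Eq. (B1), the coefficients of the remaining signs $\xi_j$ vanish uniformly, the variances converge, and the covariance vanishes. By the Lindeberg theorem, these two coordinates, multiplied by $\xi_1$ and $\xi_2$, converge to independent copies of a Gaussian variable. Its mean is $\int\varphi_1d\nu_0=\lim\langle\xi,v\rangle$, and its second moment is $\int(\varphi_1^2+\varphi_2^2)d\nu_0=\lim\|v\|^2$. Exchangeability of the neurons gives convergence of the empirical law.

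It remains to identify these limits. The same induction shows that the spectral measure of $J$ in the direction $\xi$ has a deterministic limit. For a novel cue this is $\nu_0$. For a stored cue, exchangeability of the patterns gives, for compactly supported continuous $\varphi$,

$$
\mathbb E\langle\xi^1,\varphi(J)\xi^1\rangle=\frac1P\,\mathbb E\operatorname{tr}[J\varphi(J)]\to\int\varphi\,d\nu_1 .
$$

Finally, $\langle z,\varphi(J)z\rangle\to\int\varphi\,d\nu_0$ and $\langle z,\varphi(J)\xi\rangle\to0$, since $z$ is independent of $(J,\xi)$. ∎

## Appendix C: Saturation and freezing

The next lemma carries the solution through the divergence of the cubic system.

**Lemma 5.** *Consider a sequence of solutions of Eq. (3), with $p$ fixed, $\|B\|$ bounded and arbitrary dimensions $N$. Suppose that*

$$
v(0)=Re,\qquad\|e\|=1,\qquad D(0)=\delta\,e\otimes e+E,
$$

*where $\delta\ge0$, $R\to\infty$, $\kappa\ge R^2$ and $\|E\|=O(\sqrt R)$. Suppose also that the empirical law of $|e_i|$ converges to a law with second moment one and no atom at zero. Put $\sigma_i=\operatorname{sign}e_i$. Then there are sets $G$ of neurons, with $|G|/N\to1$, such that*

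$$
\min_{i\in G}\ \inf_{1/2\le t\le\sqrt\kappa}\ \sigma_iv_i(t)/\sqrt\kappa\to\infty .
$$

*Proof.* Write $\Psi_t=\psi(v(t))$. Integrating the equation for $D$ gives

$$
\dot v_i=-v_i+h_i+\beta e_i+\int_0^tK(t,s)\psi(v_i(s))\,ds,
$$

where

$$
K(t,s)=\tfrac1pe^{-(t-s)/p}\langle\Psi_t,\Psi_s\rangle,\qquad\beta=\delta e^{-t/p}\langle e,\Psi_t\rangle,\qquad h=(B+e^{-t/p}E)\Psi_t .
$$

We compare every neuron with a reference neuron that feels the same $K$ and $\beta$ but no field $h$:

$$
\dot w=-w+\beta+\int_0^tK(t,s)\psi(w_s)\,ds,\qquad w_0=R .
$$

Define

$$
\rho_i(t)=\int_0^t\frac{|h_i(s)|}{w_s}\,ds,\qquad\eta_i=\min(1,|e_i|),\qquad M_i=\max(1,|e_i|).
$$

Let $t^*\le\sqrt\kappa$ be the largest time up to which $K\ge0$, $\langle e,\Psi_t\rangle\ge0$ and $\|\rho\|\le R^{-1/4}$. We show that all three inequalities remain strict on $[0,t^*]$.

By concavity, for $w>0$ we have $\psi(rw)\le r\psi(w)$ if $r\ge1$, and $\psi(rw)\ge r\psi(w)$ if $0\le r\le1$. Since $\rho_i$ is nondecreasing, direct substitution shows that $(M_i+\rho_i)w$ is a supersolution of the equations for $\pm v_i$. Likewise, $(\eta_i-\rho_i)w$ is a subsolution of the equation for $\sigma_iv_i$, as long as $\rho_i\le\eta_i$. Because $K\ge0$ and $\psi$ is increasing and Lipschitz, comparison gives

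$$
|\Psi_{t,i}|\le(M_i+\rho_i)\psi(w_t)\quad\text{for all }i,\qquad\sigma_iv_i(t)\ge\tfrac12\eta_iw_t\quad\text{for }i\in G, \tag{C1}
$$

where $G=\{i:\rho_i(t^*)\le\eta_i/2\}$. From here on, $\rho$ stands for $\rho(t^*)$.

The limiting law has no atom at zero and $\|\rho\|\to0$, so $|G|/N\to1$. Convergence of second moments makes the $e_i^2$ uniformly integrable, so $\|(M+\rho)1_{G^c}\|\to0$. Equation (C1) then yields

$$
\langle\Psi_t,\Psi_s\rangle\ge\left[\tfrac14\|\eta1_G\|^2-\|(M+\rho)1_{G^c}\|^2\right]\psi(w_t)\psi(w_s)\ge c_0\,\psi(w_t)\psi(w_s),
$$

with $c_0>0$ fixed along the sequence. The same splitting gives $\langle e,\Psi_t\rangle>0$.

Thus $w$ satisfies Eq. (A1). By Lemma 2, it reaches $\sqrt\kappa$ within a time $C/R$. Using $\psi(w)\le\min(w,\sqrt\kappa)$,

$$
\int_0^{t^*}\frac{\psi(w)}w\,dt\le\frac CR+\int_0^1\min\!\left(1,\frac C{\kappa\tau^2}\right)d\tau+\frac{Ct^*}\kappa=O(1/R).
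$$

By Eq. (C1), $\|h\|\le C\sqrt R\,\psi(w)$. Hence $\|\rho\|=O(R^{-1/2})$, which is strictly below $R^{-1/4}$ for large $R$. By continuity, $t^*=\sqrt\kappa$.

Finally, $w_t\ge c\kappa^{3/2}$ for $1/2\le t\le\sqrt\kappa$. Remove from $G$ the vanishing fraction of neurons with $\eta_i<\kappa^{-1/2}$. For the others, Eq. (C1) gives $\sigma_iv_i/\sqrt\kappa\ge c\sqrt\kappa$. ∎

**Proof of Result 1(b,c).** Passing to subsequences, we may treat the convergences in Appendix B as deterministic.

*Bounded times.* Fix $t_1$ within the lifetime of the filter, and set $\hat v_t=f_t(J)y$. Lemma 4 gives $\langle\hat v_t,\hat v_s\rangle\to\langle f_t,f_s\rangle_\nu$. It also makes the squared coordinates of $\hat v_t$ uniformly integrable, so $\|\psi(\hat v_t)-\hat v_t\|\to0$ as $N,\kappa\to\infty$. By equicontinuity, both limits are uniform on $[0,t_1]$.

Therefore $\hat v$, with $\hat D_t=p^{-1}\int_0^te^{-(t-s)/p}\hat v_s\otimes\hat v_s\,ds$, solves both Eq. (3) and the $N$-dimensional cubic system up to errors $o(1)$. On sets where $\|v\|$ and $\|D\|$ are bounded, both vector fields have Lipschitz constants independent of $N$ and $\kappa$. By Gronwall's inequality, the solutions of both systems stay within $o(1)$ of $(\hat v,\hat D)$ up to time $t_1$.

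*Return to rest.* If $f_t\to0$ and $\gamma<\gamma_g$, choose $t_1$ large. The network is then in the box of Lemma 1, which proves (b).

*Ignition.* If the filter diverges, let $t_1\uparrow T$ slowly enough that the approximations above still hold and $R(t_1)^2\le\kappa$. Equation (A3) shows that the state at $t_1$ has the form required by Lemma 5, with $\delta=R/\sqrt p$.

By Lemma 4, the empirical law of $\xi_ie_i$ tends to $N(c_*,1-c_*^2)$, where $c_*=a\int f_*d\nu'$. This law has no atom, because the Cauchy–Schwarz inequality gives $1-c_*^2\ge(1-a^2)\int f_*^2d\nu_0>0$. Lemma 5 now gives $\|\phi(t)-\sigma\|\to0$, uniformly for $T+1\le t\le\sqrt\kappa$. Since $\langle\xi,\sigma\rangle\to\mathcal M(c_*)$, the overlap is as stated in Eq. (6).

*Persistence of activity.* The dynamics never increases the energy [6]

$$
\mathcal L=-\tfrac12\phi^{\mathsf T}(J+A)\phi+\frac1\gamma\sum_i\int_0^{\phi_i}\operatorname{artanh}s\,ds+\frac N{4k}\|A\|_F^2,
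$$

where $\|\cdot\|_F$ is the Frobenius norm. Completing the square gives

$$
\frac{4\mathcal L}{Nk}=-q^2+\|A/k-\phi\otimes\phi\|_F^2+O(1/k).
$$

The matrix $A/k$ is an exponentially weighted average of past values of $\phi\otimes\phi$. At $t=\sqrt\kappa$, the right side is therefore $-1+o(1)$. It follows that $q^2\ge1-o(1)$ at all later times.

*Persistence of the overlap.* Let $t\ge\sqrt\kappa$, and suppose that $\sigma_i\gamma x_i\ge1$ has held for all $i\in G$ on $[T+1,t]$. On this interval, $\sigma_i\phi_i>3/4$ for $i\in G$, and the inner product of any two outputs is at least $1/2$. Earlier times have vanishing weight in $A$, so

$$
\sigma_i(A\phi)_i\ge(3/8-o(1))k\qquad(i\in G).
$$

If $k\ge3\lambda_+\sqrt N$, then $|(J\phi)_i|\le\sqrt N\|J\|\le(1/3+o(1))k$. Hence $\sigma_i\dot x_i\ge-\sigma_ix_i+k/30$ for $i\in G$. These neurons never leave saturation, which completes (c). ∎

## Appendix D: The selective window

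### 1. Proof of Result 2(a,b)

Part (a) follows from Result 1, since $f_*>0$.

For (b), the density in Eq. (5) is increasing, so $\nu_a$ stochastically dominates $\nu_0$. Represent the two measures by their quantile functions $\lambda^{\rm s}\ge\lambda^{\rm n}$ on $(0,1)$. These differ on a set of positive measure. Start both systems at $\theta=\theta_c(\nu_0)$. Cooperativity gives $f^{\rm s}\ge f^{\rm n}$ and $D^{\rm s}\ge D^{\rm n}$, and so

$$
\partial_t(f^{\rm s}-f^{\rm n})\ge-(f^{\rm s}-f^{\rm n})+\gamma(\lambda^{\rm s}-\lambda^{\rm n})f^{\rm n}+D^{\rm n}(f^{\rm s}-f^{\rm n}).
$$

The second term makes the integral of $f^{\rm s}-f^{\rm n}$ positive for $t>0$. The kernel $D^{\rm n}$ is bounded below at positive times, so the third term makes the difference uniformly positive on $(0,1)$.

At a small time $t_0>0$, both $f^{\rm s}-f^{\rm n}$ and $D^{\rm s}-D^{\rm n}$ are thus bounded below by a positive constant. By continuity, the ordering at $t_0$ survives if we slightly lower $\theta$ in the stored system and slightly raise it in the novel one. The novel system then diverges, so the stored one does too. Hence $\theta_c(\nu_a)<\theta_c(\nu_0)$. ∎

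### 2. Small gain

Let $\delta_\ell$ denote the point mass at $\ell$.

**Lemma 6.** *Fix $p,\Lambda,\epsilon>0$. There are $\gamma_0,C>0$ such that the following holds for $\gamma\le\gamma_0$, $\ell\in[0,\Lambda]$ and $\theta=\theta_c(\delta_\ell)$. Let $\nu$ be any probability measure on $[0,\Lambda]$, with mean $\bar\lambda$. If $\bar\lambda\ge\ell+\epsilon$, the filter diverges at a time $T\le C\log(1/\gamma)$. If $\bar\lambda\le\ell-\epsilon$, it tends to zero.*

*Proof.* Take $\gamma\Lambda\le1/2$, and let $F_t$ be the scalar solution for $\delta_\ell$ at its threshold. Divergence, and entry into the box of Lemma 1 with $b=1/4$, are both open conditions on $\theta$. So neither occurs, and Lemma 2 gives $F\le L_0=C\sqrt{1+p}$.

We also have $F\ge c(p)>0$. Indeed, $\dot F\ge-F$ implies, for every $S>0$,

$$
\frac1p\int_0^te^{-(t-s)/p}F_s^2\,ds\le F_t^2e^{2S}+L_0^2e^{-S/p},
$$

so a sufficiently small value of $F_t$ would put the solution in the box.

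Suppose first that $\bar\lambda\ge\ell+\epsilon$. Set $u=\log(\bar f/F)$ and $\omega=p^{-1}\int_0^te^{-(t-s)/p}(\bar f_s^2-F_s^2)\,ds$. Equation (A6) gives

$$
\dot u\ge\gamma\epsilon+\omega,\qquad p\dot\omega=-\omega+F^2(e^{2u}-1).
$$

Suppose instead that $\bar\lambda\le\ell-\epsilon$, and let $R=\|f\|_\nu$. By Eq. (A4) and the Cauchy–Schwarz inequality,

$$
\dot R/R\le-1+\gamma\bar\lambda e^{2\gamma\Lambda t}+\frac1p\int_0^te^{-(t-s)/p}R_s^2\,ds .
$$

Now set $u=\log(F/R)$ and $\omega=p^{-1}\int_0^te^{-(t-s)/p}(F_s^2-R_s^2)\,ds$. For small $\gamma$ and $t\le\gamma^{-1/2}$,

$$
\dot u\ge\gamma\epsilon/2+\omega,\qquad p\dot\omega=-\omega+F^2(1-e^{-2u}).
$$

In both cases $u$ and $\omega$ start at zero and stay nonnegative, and $u$ increases. Until $u$ reaches a given level $Z$, we have $p\dot\omega\ge-\omega+c_Zu$ with $c_Z>0$. The corresponding linear cooperative system has a positive eigenvalue. So $u$ reaches $Z$ within a time $O(\log(1/\gamma))$.

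Choose $Z$ large. In the first case $\bar f$ then exceeds $L_0$, and Lemma 2 gives divergence. In the second case, $R\le L_0e^{-Z}$ from then until time $\gamma^{-1/2}$. After a further bounded time $\|D\|$ is small as well, and Lemma 1 applies. ∎

**Proof of Result 2(c).** Apply Lemma 6 with $\Lambda=\lambda_+$, $\ell=\alpha+a^2/2$ and $\epsilon=a^2/2$. The stored cue diverges and the novel cue decays. Both conditions are open, so $\theta$ lies inside the window. Moreover, $\gamma T\to0$ as $\gamma\to0$.

Let $f=f_*/\int f_*d\nu_1$, so that $c_*=a/\|f\|_{\nu_a}$. We must show that $\|f\|_{\nu_a}<1$. By Eq. (A5), $f$ is strictly increasing, with Lipschitz constant $L=O(\gamma T)$. Put

$$
\Delta=\int f\,d\nu_1-\int f\,d\nu_0=\operatorname{Cov}_{\nu_0}(f,\lambda)/\alpha>0 .
$$

Then $\int f\,d\nu_a=1-(1-a^2)\Delta$, which lies in $(0,1)$. Monotonicity gives $\operatorname{Var}_{\nu_0}f\le L\operatorname{Cov}_{\nu_0}(f,\lambda)$, so

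$$
\operatorname{Var}_{\nu_a}f\le(1+\lambda_+/\alpha)\operatorname{Var}_{\nu_0}f\le(\alpha+\lambda_+)L\Delta .
$$

Therefore $\|f\|_{\nu_a}^2\le1-[1-a^2-(\alpha+\lambda_+)L]\Delta$, which is below one for small $\gamma$. ∎

### 3. Proof of Result 3

Write $H=1-\gamma\lambda$.

*Fast plasticity.* At $p=0$, Eq. (4) reduces to $\dot f=(\|f\|_\nu^2-H)f$, with solution

$$
f_t=\sqrt\theta\,e^{-Ht}\left[1-\theta\int\frac{1-e^{-2Ht}}H\,d\nu\right]^{-1/2}.
$$

This decays if $\theta\int H^{-1}d\nu<1$. It diverges at the time $T_0$ of Eq. (8) if the reverse strict inequality holds.

On any compact interval within its lifetime, this function solves Eq. (4) up to an error whose time integral vanishes as $p\to0$. Gronwall's inequality gives convergence of $f$, and hence of $D$ at positive times. Lemmas 1 and 2 are uniform for $p\le1$, so both outcomes persist for small $p$, and $T\to T_0$. This proves the first limit in Eq. (7).

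Fix $t'<T_0$ and $\lambda<\lambda'$. As $p\to0$, we have $X_{\lambda'}\ge(1-o(1))e^{\gamma(\lambda'-\lambda)t'}X_\lambda$ at time $t'$, and this inequality persists. Combining it with Eq. (A5) and letting $t'\uparrow T_0$ identifies the limiting filter.

*Slow plasticity.* With $v=f/\sqrt p$ and $W=D-H$, the equations are $\dot v=Wv$ and $\dot D=v\otimes v-D/p$. At $p=\infty$ they conserve the operator

$$
\Omega=W^2-v\otimes v=H^2-v_0\otimes v_0,\qquad v_0=\sqrt{\theta/p},
$$

where $v_0$ is held fixed in the limit. Conservation laws of this type are familiar from learning in linear networks [16].

If $\langle v_0,H^{-2}v_0\rangle_\nu<1$, then $\Omega\succeq\omega$ for some $\omega>0$. The spectrum of $W$ starts negative and cannot enter $(-\sqrt\omega,\sqrt\omega)$, so $v\to0$. A finite $p$ only makes the solution smaller, by cooperativity.

If $\langle v_0,H^{-2}v_0\rangle_\nu>1$, choose a unit vector $\zeta$ with $\langle\zeta,\Omega\zeta\rangle_\nu=-\omega<0$. Then $s=\langle\zeta,W\zeta\rangle_\nu$ obeys $\dot s=\|W\zeta\|_\nu^2+\omega\ge s^2+\omega$, so the solution diverges in finite time. By continuous dependence, $\bar f=\sqrt p\,\bar v$ exceeds $C\sqrt{1+p}$ when $p$ is large. Lemma 2 then gives divergence. This proves the second limit. ∎

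## Appendix E: Capacity and optimality

Let $n=\binom N2$ and $S=NJ$. For a sign vector $s$, define

$$
U(s)=\frac1{\sqrt{nP}}\sum_{i<j}s_is_jS_{ij},\qquad\text{so that}\qquad\langle y,Jy\rangle=\frac PN+\frac{2\sqrt{nP}}{N^2}\,U(y). \tag{E1}
$$

Each pattern independent of $y$ contributes to $U(y)$ an independent centered term of variance $1/P$. The fourth moment of a centered quadratic polynomial in independent signs is at most $81$ times its squared variance (Bonami's inequality). So the central limit theorem applies to these sums as $P\to\infty$. A stored target adds $\sqrt{n/P}\,(a^2+o(1))$ to $U(y)$.

### 1. Proof of Result 4(a,b)

Fix $N$ and $P$, and apply Lemma 6 with $\Lambda=P\ge\|J\|$. We take $\nu$ to be the spectral measure of $y$, whose mean is $\langle y,Jy\rangle$.

For given $\ell$ and $\epsilon$, choose $\gamma$ small enough that the lemma applies and $e^{\gamma T\Lambda}-1<N^{-1/2}$ in every divergent case that it covers. By Eq. (A5), a positive multiple of $f_*(J)y$ is then at distance less than $N^{-1/2}$ from $y$ in the normalized norm. It therefore has the same signs as $y$.

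Now let $k\to\infty$ at fixed $N$ and $\theta=\theta_c(\delta_\ell)$. The proof in Appendix C applies, with $G$ eventually containing every neuron. Its last step applies because $k\gg\sqrt N\|J\|$. There are only finitely many pairs $(J,y)$, so one value of $k$ works for all of them. The resulting network holds the cue if $\langle y,Jy\rangle\ge\ell+\epsilon$, and rejects it if $\langle y,Jy\rangle\le\ell-\epsilon$.

For (a), take $\ell=P/N+a^2/2$ and $\epsilon=a^2/4$. By Eq. (E1), $\langle y,Jy\rangle-P/N$ converges in probability to $a^2$ for a stored cue and to zero for a novel one.

For (b), take $\ell=P/N+2\tau\sqrt{nP}/N^2$ and $\epsilon=1/N$. The variable $U(y)$ converges in law to $N(a^2d,1)$ for a stored cue and to $N(0,1)$ for a novel one. This gives Eq. (9). ∎

### 2. Entropy of the Hebbian matrix

Let $\mathcal H(P)$ be the Shannon entropy of $S$, in nats.

**Lemma 7.** *If $P\asymp N^2$, then*

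$$
\mathcal H(P)=n\left[\tfrac12\log(\pi eP/8)+o(1)\right]. \tag{E2}
$$

*If moreover $n/P\to d^2$, the mutual information satisfies $\limsup I(\xi^1;J)\le d^2/2$.*

*Proof. Upper bound.* For distinct indices $1,i,j$, each pattern contributes $3$ or $-1$ to $S_{1i}+S_{1j}+S_{ij}$. The first row of $S$ therefore determines every other entry modulo $4$. That row has entropy at most $N\log(P+1)$.

An integer-valued variable of variance $V$ has entropy at most $\frac12\log[2\pi e(V+1/12)]$ [17]. Given the first row, each remaining off-diagonal entry lies on a lattice of spacing $4$, with mean conditional variance at most $P$. Its conditional entropy is thus at most $\frac12\log[2\pi e(P/16+1/12)]$. Summing gives the upper bound.

*Lower bound.* Let $r_i=(\xi_i^\mu)_{\mu\le P}$, and let $Y=(r_{l+1}\cdot r_i)_{i\le l}$. Write $\pi$ for the conditional law of $Y$ given $r_1,\dots,r_l$, and $\mathcal H_l=-\mathbb E\log\pi(Y)$ for its conditional entropy. The chain rule gives $\mathcal H(P)\ge\sum_{l=1}^{N-1}\mathcal H_l$.

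Since $\mathbb E|Y|^2=lP$ in the Euclidean norm, Jensen's inequality gives

$$
\mathcal H_l\ge\frac l2-\log\mathbb E\!\left[\pi(Y)e^{|Y|^2/2P}\right]=\frac l2-\log\mathbb E\,\Gamma_j^{\,l}. \tag{E3}
$$

For the equality, we write $\pi(Y)$ as the probability that an independent copy of $r_{l+1}$ produces the same $Y$, and then average over $r_1,\dots,r_l$. The two copies differ in $j\sim\mathrm{Bin}(P,1/2)$ places, and

$$
\Gamma_j=\Pr(\Sigma_j=0)\;\mathbb E\,e^{\Sigma_{P-j}^2/2P},
$$

where $\Sigma_j$ is a sum of $j$ independent signs.

For $j\ge1$, we have $\Pr(\Sigma_j=0)\le\sqrt{2/(\pi j)}$. Gaussian linearization of the square, with $\cosh t\le e^{t^2/2}$, bounds the second factor by $\sqrt{P/j}$. Hence $\Gamma_j\le\sqrt{2P/\pi}\,/j$. For every $j$, we also have $\Gamma_j\le\mathbb E\,e^{\Sigma_P^2/2P}\le P+1$, because $\Pr(\Sigma_P=s)\le e^{-s^2/2P}$.

By Hoeffding's inequality, $j\ge(1-P^{-1/8})P/2$ except with probability $e^{-P^{3/4}/2}$. Thus

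$$
\mathbb E\,\Gamma_j^{\,l}\le\left(\frac{\sqrt{8/(\pi P)}}{1-P^{-1/8}}\right)^{l}+e^{-P^{3/4}/2}(P+1)^l .
$$

For large $N$ the first term is the larger one for all $l<N$, since $P^{3/4}\gg N\log P$. Inserting this in Eq. (E3) and summing over $l$ proves Eq. (E2).

*Information.* We have $I(\xi^1;J)=\mathcal H(P)-\mathcal H(P-1)$. This increment is nonincreasing in $P$, because adding an independent pattern cannot increase the information about $\xi^1$. The same monotonicity is standard for random walks [18]. With $P'=\lfloor(1-\epsilon)P\rfloor$,

$$
I(\xi^1;J)\le\frac{\mathcal H(P)-\mathcal H(P')}{P-P'}\to-\frac{d^2\log(1-\epsilon)}{2\epsilon}.
$$

Letting $\epsilon\to0$ completes the proof. ∎

### 3. Proof of Result 4(c)

Let $\chi=\chi(y,J)\in\{0,1\}$ be any test. Along a subsequence, the laws of $(U(\xi),U(y),\chi)$ converge to $Q_1$ for stored cues and to $Q_0$ for novel cues. It suffices to prove the bound for each such pair of limits.

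The relative entropy between the stored and novel laws of $(\xi,y,J)$ equals $I(\xi^1;J)$. Data processing, lower semicontinuity and Lemma 7 give $\mathrm{KL}(Q_1\|Q_0)\le d^2/2$.

The first marginals are $N(d,1)$ and $N(0,1)$, whose relative entropy is already $d^2/2$. By the chain rule, the conditional laws of the other two coordinates must agree. Hence

$$
\frac{dQ_1}{dQ_0}=\exp\!\left(d\,U(\xi)-d^2/2\right). \tag{E4}
$$

It remains to remove the unobserved pattern $\xi$. Work with a novel cue, and put $V=U(\xi)-a^2U(y)$. Given $(y,J)$, the signs $\epsilon_i=\xi_iy_i$ are independent with mean $a$. Let $V'$ be built from an independent copy $\epsilon'$, with the same $(y,J)$.

Given $(y,\epsilon,\epsilon')$, the pair $(V,V')$ is a normalized sum of $P$ independent, identically distributed centered vectors with bounded fourth moments. Its variances tend to $1-a^4$, and its covariance is

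$$
\frac1n\sum_{i<j}(\epsilon_i\epsilon_j-a^2)(\epsilon_i'\epsilon_j'-a^2)\to0 .
$$

So $V$ and $V'$ converge to independent Gaussian variables. Expanding the square then gives, for every real $t$,

$$
\mathbb E\left|\mathbb E\!\left[e^{itV}\mid y,J\right]-e^{-t^2(1-a^4)/2}\right|^2\to0 .
$$

Under $Q_0$, therefore, $V$ has law $N(0,1-a^4)$ and is independent of $(U(y),\chi)$. Integrating it out of Eq. (E4), the likelihood ratio of $(U(y),\chi)$ is

$$
\exp\!\left(a^2d\,U(y)-a^4d^2/2\right).
$$

By the Neyman–Pearson lemma, $Q_0(\chi=1)\le\Phi(-\tau)$ implies $Q_1(\chi=1)\le\Phi(a^2d-\tau)$. ∎
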